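# The Error Floor of Active Inference in Binary Symmetric HMMs with Rare Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the error in estimating a binary symmetric hidden Markov sequence can be reduced by revealing, on average, a fraction $b$ of its states. For fixed noise and transition probability $q\to0$, the best adaptive scheme has a sharp threshold at $b=\kappa q$, where $\kappa$ depends only on the noise. Below the threshold the error remains of order $q$. Above it, and as long as $b\to0$, the least error is $(1+o(1))\,q^2\ln^2(1/b)/(2D^2)$, where $D$ is the divergence between the two emission laws. Batch schemes reach the same floor above a second sharp threshold, $b=2q\ln(1/q)/D$. Supervising frustrated spins and repeating the MAP estimation leaves an error of order $q$ at any budget. We also find the floor and the thresholds when the noise vanishes as a non-critical power of $q$, and the floor for finite-state HMMs with rare transitions and distinct, positive emission laws.

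## 1 Introduction

An estimate of a hidden sequence can be improved by paying for the true values of some of its states. Such labels are expensive, so one would like to know the least error that a given number of them can buy. This quantity is also the benchmark for any rule that chooses the labels.

Allahverdyan and Galstyan [1] studied such rules for maximum a posteriori (MAP) inference in the binary symmetric hidden Markov model (BS-HMM). Within an approximation, they computed the gain from supervising one spin of a domain. They recommended supervising the frustrated domains first, that is, the places where the MAP estimate is not unique. Their comparison is among local schemes, and it leaves open how well an arbitrary scheme can do.

Other work on active inference in chains provides selection algorithms [2, 3]. Kuljus and Lember [4] found in simulations that revealing states one at a time is more efficient than revealing them together. Without labels, the limit of a small transition probability $q$ is well understood. The filtering error is asymptotic to $q\ln(1/q)/D$, where $D$ is the Kullback–Leibler divergence between the emission laws [5], and the smoothing error is $O(q)$ [6]. Kaddouri and Ndaoud [7] recently obtained offline and online error rates for Gaussian emissions. They also treat labels that arrive after a fixed delay. None of these works determines the least error as a function of a label budget.

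We obtain this function for the BS-HMM with fixed noise and $q\to0$. The main result is a lower bound. Every scheme that supervises on average a fraction $b$ of the states, with $q\le b\to0$, has error at least $(1-o(1))F(b)$, where

$$F(b)=\frac{q^2\ln^2(1/b)}{2D^2}.\tag{1}$$

This holds for any choice of labels and any estimator. The constant in (1) is exact, and we find the budget needed to attain it. Adaptive schemes need a constant number $\kappa$ of labels per transition of the hidden chain. Batch schemes need $2\ln(1/q)/D$ labels per transition. By contrast, supervising frustrated spins and repeating the MAP estimation leaves an error of order $q$. That error can therefore be reduced by a factor of order $1/(q\ln^2 q)$ with $O(q)$ labels per site, and by no more.

Section 2 defines the problem, and Section 3 describes where the MAP errors lie. Section 4 proves the lower bounds. Section 5 constructs matching schemes and collects the results in Theorem 1. Section 6 treats vanishing noise, which is the setting of the domain analysis in [1], and HMMs with more states. Section 7 relates the results to the usual heuristics and lists open problems.

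## 2 Active inference with a budget

### 2.1 The model

The hidden sequence $\mathbf x=(x_1,\dots,x_N)$, $x_i=\pm1$, is a stationary Markov chain that changes sign with probability $q$. Each observation $y_i$ equals $-x_i$ with probability $\epsilon$ and $x_i$ otherwise, independently. We assume $0<q,\epsilon<1/2$ and put

$$J=\tfrac12\ln\frac{1-q}{q},\qquad h=\tfrac12\ln\frac{1-\epsilon}{\epsilon},\qquad D=2h(1-2\epsilon).$$

As in [1], $p(\mathbf x,\mathbf y)\propto e^{-H(\mathbf x)}$ with the Ising energy

$$H(\mathbf x)=-J\sum_k x_kx_{k+1}-h\sum_k x_ky_k .$$

The MAP sequences are the minimizers of $H$. A *transition* is a bond $(k,k+1)$ with $x_k\ne x_{k+1}$. A *run* is a maximal interval on which the true sequence is constant.

### 2.2 Supervising schemes

A scheme knows the parameters and sees $\mathbf y$. It supervises some sites, which means that it learns their true values, and then outputs an estimate of $\mathbf x$. It may use a random seed. An *adaptive* scheme may choose each site after seeing the previous labels. A *batch* scheme chooses all sites from $\mathbf y$ and the seed.

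A scheme has budget $b$ if it uses at most $bN$ labels in expectation. Its error is the expected fraction of the $N$ sites at which its output is wrong. Let $P_{\rm ad}(b)$ and $P_{\rm ba}(b)$ be the limits, as $N\to\infty$, of the least errors of adaptive and batch schemes with budget $b$. The limits exist by subadditivity, since schemes can be concatenated. Clearly $P_{\rm ad}\le P_{\rm ba}$.

The limit $N\to\infty$ is always taken first. We may therefore disregard the first and last runs, and any bounded number of sites near the ends of the chain.

## 3 Structure of the MAP errors

### 3.1 Evidence along an interval

For an interval $I$, let

$$\Lambda(I)=2h\sum_{j\in I}x_jy_j$$

be the log-likelihood ratio of the true spins on $I$ against their opposites. These variables are independent of $\mathbf x$. As $I$ grows from a fixed end, they form a random walk $\Lambda_L$, $L=|I|$, with steps $\pm2h$ and drift $D$.

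Let $W(v)$ be the largest $L\ge1$ with $\Lambda_L\le v$, or $0$ if there is none. On the infinite line, define

$$\sigma(u)=\sum_{L\ge1}L\Pr(\Lambda_L\le u),\qquad \psi(u)=\Pr\big(\Lambda(I)\le-u\text{ for some }I\ni i\big).$$

Put $\rho=2\sqrt{\epsilon(1-\epsilon)}<1$. Then $\mathbb E e^{-\Lambda_1}=1$ and $\mathbb E e^{-\Lambda_1/2}=\rho$. The maximal inequality for nonnegative supermartingales gives, for $L\ge1$,

$$\Pr(W(-u)\ge1)\le e^{-u},\qquad \Pr(W(v)\ge L)\le e^{v/2}\rho^L.\tag{2}$$

**Lemma 1.** *Let $u\ge0$.*

*(i) $\psi(u)\le(1+u)e^{-u}$.*

*(ii) $\mathbb EW(-u)=O((1+u)e^{-u})$, uniformly for $\epsilon$ bounded away from $1/2$.*

*(iii) For fixed $\epsilon$ and $u\to\infty$, $\mathbb EW(u)\le(1+o(1))u/D$ and $\sigma(u)\le(1+o(1))u^2/(2D^2)$.*

*(iv) For a fixed integer $j\ge0$ and $h\to\infty$, $\mathbb EW(2hj)\le j+o(1)$ and $\sigma(2hj)\le j(j+1)/2+o(1)$.*

*Proof.* (i) Split $I$ between $i-1$ and $i$. The suprema of $-\Lambda$ over the left and right parts, allowing empty parts, are independent. By (2), each is stochastically dominated by a standard exponential variable. The sum of two such variables has tail $(1+u)e^{-u}$.

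(ii) By (2), $\mathbb EW(-u)\le\sum_L\min(e^{-u},\rho^L)$.

(iii) Fix $\delta>0$. For $L\ge(1+\delta)u/D$, Hoeffding's inequality gives $\Pr(\Lambda_L\le u)\le e^{-cL}$ with $c=c(\delta,\epsilon)>0$. These lengths contribute $o(1)$ to both quantities. Bound the remaining probabilities by one and let $\delta\to0$.

(iv) Since $\rho\le2e^{-h}$, (2) shows that the lengths $L>j$ contribute $O(e^{-h})$. ∎

### 3.2 The energy of a wrong interval

For an interval $I$ contained in a run, let $\omega(I)\in\{0,1,2\}$ count how many of the two bonds bounding $I$ are transitions. Put

$$G(I)=\Lambda(I)+4J(1-\omega(I)).$$

The following is an argument of Peierls type.

**Lemma 2.** *Let $\mathbf x'$ be any sequence with $x_i'\ne x_i$, and let $R$ be the run containing $i$. Let $I$ be the maximal interval with $i\in I\subseteq R$ on which $\mathbf x'$ is wrong. Correcting $\mathbf x'$ on $I$ lowers its energy by at least $G(I)$.*

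*Proof.* The field term decreases by $\Lambda(I)$, and the bonds inside $I$ are unchanged. If a bond bounding $I$ is not a transition, its outer site lies in $R$ and is correct in $\mathbf x'$. The energy of that bond decreases by $2J$. The energy of any other bounding bond increases by at most $2J$. ∎

Define the *margin*

$$g_i=\min_{x_i'\ne x_i}H(\mathbf x')-\min_{x_i'=x_i}H(\mathbf x').$$

Its absolute value depends only on $\mathbf y$, and is computed by a forward and a backward Viterbi pass. The spin $i$ is *frustrated* if $g_i=0$, that is, if two MAP sequences disagree at $i$. If $g_i<0$, every MAP sequence is wrong at $i$.

By Lemma 2, $g_i\le v$ implies $G(I)\le v$ for some $I\ni i$ inside the run of $i$. Separating the cases $\omega=0,1,2$ gives

$$\Pr(g_i\le v)\le\psi(4J-v)+2q\,\mathbb EW(v)+q^2\sigma(4J+v).\tag{3}$$

For the second term, a transition lies at the $k$-th bond on a given side of $i$ with probability $q$, and the walk from it towards $i$ must have $W(v)\ge k$. For the third term, $i$ lies in a run of length $L$ with probability at most $Lq^2$.

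In particular, $v=0$ shows that the unsupervised MAP error is $O(q)$ for fixed $\epsilon$.

### 3.3 A single transition

Consider $n$ sites and let $T$ be uniform on $\{0,\dots,n\}$. Set $x_j=+1$ for $j\le T$ and $x_j=-1$ for $j>T$, and observe these spins with noise $\epsilon$. A *search* sees the observations and supervises sites until $T$ is known with certainty. Let $\kappa_n$ be the least expected number of labels used by a search, and define

$$\kappa=\kappa(\epsilon)=\sup_{n\ge1}\kappa_n.\tag{4}$$

For given observations the best search is an optimal alphabetic tree, which can be found by dynamic programming [8].

The observations never exclude a value of $T$. Hence every search supervises both $T$ and $T+1$, whenever these sites exist. It follows that $\kappa_n\ge2n/(n+1)$ and $\kappa\ge2$.

**Lemma 3.** *With $\theta=(1-2\epsilon)^2$, we have $\log_2(1/\theta)-1\le\kappa\le\log_2(1/\theta)+7$. Moreover, $\kappa\to2$ as $\epsilon\to0$.*

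*Proof.* Let $\hat T$ be a maximum likelihood estimate of $T$. The interval between $T$ and $\hat T$ has $\Lambda\le0$, so (2) gives

$$\mathbb E|\hat T-T|\le\frac{2\rho}{1-\rho}\le\frac4\theta .$$

Supervise $\hat T$, move in strides of length $w$ in the indicated direction until the sign changes, and then bisect. Sites beyond the two ends count as known. This shows that

$$\kappa\le2+\frac{2\rho}{(1-\rho)w}+\lceil\log_2w\rceil .$$

Taking $w=1$ gives the limit, and taking $w=2^{\lceil\log_2(1/\theta)\rceil}$ gives the upper bound.

Each label is one binary question, so $\kappa_n$ is at least the entropy of $T$ given the observations. The capacity of the channel is at most $\theta$ bits. Thus $\kappa_n\ge\log_2(n+1)-n\theta$, and we take $n=\lfloor1/\theta\rfloor$. ∎

## 4 Lower bounds

The three inequalities of this section hold for all $q$, $\epsilon$ and $b$.

### 4.1 Short runs

A short run resembles a fluctuation of the noise. A scheme that finds such runs must also inspect the fluctuations, which are far more numerous. We quantify this by the change of measure used in the converse to Stein's lemma.

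**Lemma 4.** *For every integer $K\ge1$ and real $u$,*

$$(1+K^2e^{u-4J})\,P_{\rm ad}(b)\ \ge\ q^2(1-q)^K\sum_{L=1}^KL\Pr(\Lambda_L\le u)-K^3e^{u-4J}\,b.\tag{5}$$

*Proof.* Fix an interval $I$ and a site $i\in I$. If $I$ is a run of $\mathbf x$, let $\mathbf x^I$ be obtained by flipping $I$. This map is injective, and

$$p(\mathbf x,\mathbf y)=e^{\Lambda(I)-4J}\,p(\mathbf x^I,\mathbf y),$$

where $\Lambda(I)$ is computed from $\mathbf x$.

Fix the seed. If the scheme supervises no site of $I$ on $(\mathbf x^I,\mathbf y)$, it receives the same labels and gives the same output on $(\mathbf x,\mathbf y)$. So if it is right at $i$ on $(\mathbf x,\mathbf y)$, then on $(\mathbf x^I,\mathbf y)$ it either supervises a site of $I$ or is wrong at $i$. Therefore

$$\Pr(I\text{ is a run},\ \Lambda(I)\le u)\le\Pr(I\text{ is a run},\ i\text{ wrong})+e^{u-4J}\big[\Pr(I\text{ contains a label})+\Pr(i\text{ wrong})\big].$$

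The left side equals $q^2(1-q)^{L-1}\Pr(\Lambda_L\le u)$, where $L=|I|$.

Sum over all pairs $(I,i)$ with $|I|\le K$. Runs are disjoint, so the first terms on the right add up to at most the expected number of errors. In the bracket, each label is counted at most $\sum_{L\le K}L^2\le K^3$ times and each error at most $K^2$ times. Divide by $N$. ∎

### 4.2 Transitions under adaptive supervising

**Lemma 5.** *For every $n\ge1$,*

$$P_{\rm ad}(b)\ge\frac\epsilon n\big[\kappa_n\,q(1-q)^n-b\big].\tag{6}$$

*Proof.* Cut the chain into cells of $n$ sites, separated by single sites. Call a cell *active* if exactly one of the $n+1$ bonds touching it is a transition. This has probability $(n+1)q(1-q)^n$.

Condition on a cell being active, on the seed, and on all spins and observations outside the cell. Up to a global sign, the cell then presents the problem of Section 3.3. Suppose that the scheme uses $\ell$ labels there on average and leaves $T$ undetermined with probability $\phi$. Supervising the rest of the cell in that event gives a search, so $\kappa_n\le\ell+n\phi$.

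When $T$ is undetermined, its possible values form an interval with at least two elements. Neighboring values have posterior ratio $e^{\pm2h}$. No value therefore has posterior probability above $1/(1+e^{-2h})=1-\epsilon$. The expected number of errors in the cell is thus at least $\epsilon\phi\ge(\epsilon/n)(\kappa_n-\ell)$. Average over the conditioning and sum over the cells. ∎

### 4.3 Transitions under batch supervising

**Lemma 6.** *For every integer $K\ge1$ and $u\ge0$,*

$$P_{\rm ba}(b)\ge\frac{\epsilon e^{-u}}K\Big[2q(1-q)^{2K}\sum_{L=0}^{K-1}\Pr(\Lambda_L\le u)-b\Big].\tag{7}$$

*Proof.* Let $U$ be the event that site $i$ is not supervised. It depends only on $\mathbf y$ and the seed. For $1\le k\le K$, let $E_k^+$ be the event that the only transition in $[i-K,i+K]$ is the $k$-th bond to the right of $i$. Define $E_k^-$ in the same way on the left. These $2K$ events are disjoint, and each has probability $q(1-q)^{2K-1}$.

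Moving the transition from the $k$-th bond to the first flips an interval $I$ of $k-1$ spins. This maps $E_k^\pm$ bijectively onto $E_1^\pm$, preserves $U$, and multiplies $p(\mathbf x,\mathbf y)$ by $e^{-\Lambda(I)}$. Hence

$$\Pr(E_k^\pm,\ U,\ \Lambda(I)\le u)\le e^u\Pr(E_1^\pm,\ U).$$

Summing over $k$ and both sides gives

$$\Pr(i\text{ supervised})\ge2q(1-q)^{2K}\sum_{L=0}^{K-1}\Pr(\Lambda_L\le u)-Ke^u\Pr(U,\ x_{i-1}\ne x_{i+1}).$$

Now condition on $\mathbf y$, the seed, and all spins except $x_i$. On $U$ these determine the output. If also $x_{i-1}\ne x_{i+1}$, the two values of $x_i$ have conditional probabilities $\epsilon$ and $1-\epsilon$. So $\Pr(i\text{ wrong})\ge\epsilon\Pr(U,\ x_{i-1}\ne x_{i+1})$. Combine the last two inequalities and average over $i$. ∎

## 5 Schemes that attain the bounds

### 5.1 Supervising nearly frustrated spins

It was suggested in [1] that frustration be generalized by admitting sequences of nearly equal energy. We use the following version of that idea, in which uncertainty is measured by an energy gap, as in [9].

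Fix $0\le\Delta\le4J$. Supervise every site with $|g_i|\le\Delta$, and keep the unsupervised MAP value at all other sites. This is a batch scheme. A label requires $g_i\le\Delta$, and an error requires $g_i<-\Delta$. With $u=4J-\Delta$, (3) gives

$$\text{budget}\le\psi(u)+2q\,\mathbb EW(\Delta)+q^2\sigma(8J),\tag{8}$$

$$\text{error}\le\psi(4J+\Delta)+2q\,\mathbb EW(-\Delta)+q^2\sigma(u).\tag{9}$$

### 5.2 Adaptive supervising

We work in blocks of polylogarithmic length. A block decomposition was used in the same limit in [10] to estimate the entropy rate. Fix $0<\delta<1$ and put

$$u=2J(1+\delta),\qquad m=\lceil J^2\rceil,\qquad n=m^3 .$$

Cover the chain by blocks of $n$ sites, with neighboring blocks sharing one site. Every bond then belongs to exactly one block. Let $B^+$ be the block $B$ extended by $m$ sites on each side.

For $s=\pm1$, an *$s$-witness* is an interval $I\subseteq B^+$ with $|I|\le m$ and $2hs\sum_{j\in I}y_j>u$. We say that $B$ *shows direction $s$* if some $s$-witness lies entirely to the left of some $(-s)$-witness. Each block is treated as follows.

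- If $B$ shows neither direction, supervise nothing.
- If $B$ shows both directions, supervise all of $B$.
- If $B$ shows only direction $s$, run the optimal search of Section 3.3 on $B$, presuming that $s$ is followed by $-s$. If it has not finished after $m$ labels, finish by bisection.

The search never asks for a spin that is implied by earlier labels under its presumption, so it is well defined on every input. For small $q$ it uses at most $m+\lceil\log_2(n+1)\rceil\le2m$ labels. In the problem of Section 3.3, Markov's inequality bounds its mean cost by $\kappa(1+\lceil\log_2(n+1)\rceil/m)=\kappa+o(1)$.

The output is the supervised MAP estimate of [1], namely any minimizer of $H$ that agrees with the labels.

**Lemma 7.** *As $q\to0$ with $\epsilon$ bounded away from $1/2$, this scheme has budget at most $(\kappa+o(1))q$ and error at most*

$$\psi(4J)+q^2\sigma(u)+2q^2\,\mathbb EW(u)\,\mathbb EW(0)+o(q^2).\tag{10}$$

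*Proof. Budget.* Consider the event that $B^+$ contains at least two transitions or an interval with $\Lambda<-u$. It has probability $O(n^2q^2+n^2e^{-u})$ and costs at most $n$ labels. Its contribution is $o(q)$.

Outside this event, every $s$-witness contains a site with $x_j=s$. If $B^+$ has no transition, no direction is shown. If it has one transition, from $s$ to $-s$, only direction $s$ can be shown.

A single transition outside $B$ has probability at most $2mq$ and costs at most $2m$ labels. Each position inside $B$ has probability at most $q$, and the mean search costs of these positions add up to at most $(n+1)(\kappa+o(1))$. Dividing the total by $n-1$ gives the stated budget.

*Error.* Suppose that the output is wrong at $i$, and apply Lemma 2 to it. The resulting interval $I$ contains no label. Correcting it preserves agreement with the labels, so $G(I)\le0$. The case $\omega(I)=0$ has probability at most $\psi(4J)$. Assume from now on that $\omega(I)\ge1$.

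Let $V=[i-3n,i+3n]$. We may assume that $V$ contains at most two transitions, and that every interval of length at least $m$ meeting $V$ has $\Lambda>4J$. Indeed, by (2) these assumptions fail with probability at most

$$O(n^3q^3)+\sum_{L\ge m}(6n+L)\,e^{2J}\rho^L=o(q^2).$$

Since $\Lambda(I)\le4J$, we have $|I|<m$. One bond bounding $I$ is a transition, and its site in $I$ is not supervised. Let $B$ be the block of this bond. Then $B^+\subseteq V$.

Call a run *faint* if it is shorter than $m$ and has $\Lambda\le u$. We claim that some faint run meets $B$. If not, every run meeting $B$ contains a witness of its own sign. A run shorter than $m$ is itself a witness, and any other run contains $m$ consecutive sites of $B^+$, which have $\Lambda>4J>u$. Consequently each transition from $s$ to $-s$ in $B$ makes $B$ show direction $s$.

If both directions are shown, all of $B$ is supervised. Otherwise $B$ has exactly one transition, the presumption of the search is true, and the search supervises both sites of that transition. Either case contradicts the choice of $B$, which proves the claim.

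The two transitions bounding the faint run are the only ones in $V$. Two possibilities remain.

1. The site $i$ lies in the faint run. This has probability at most $q^2\sigma(u)$.
2. The interval $I$ adjoins the faint run from outside. Then $\omega(I)=1$ and $\Lambda(I)\le0$. The noise outside the run is independent of the noise inside it. Summing over the length of the run, its side and its distance from $i$ bounds the probability by $2q^2\,\mathbb EW(0)\sum_{L\ge1}\Pr(\Lambda_L\le u)$.

The last sum is at most $\mathbb EW(u)$, which gives (10). ∎

### 5.3 Summary

The bounds and the schemes now match. Recall $F$ from (1) and $\kappa$ from (4), and put $b_*=2q\ln(1/q)/D$.

**Theorem 1.** *Fix $0<\epsilon<1/2$ and $\eta>0$, and let $q\to0$.*

*(a) If $b\le(\kappa-\eta)q$, then $P_{\rm ad}(b)=\Theta(q)$.*

*(b) If $b\ge(\kappa+\eta)q$ and $b\to0$, then $P_{\rm ad}(b)=(1+o(1))F(b)$.*

*(c) If $b=\gamma b_*$ with fixed $0<\gamma<1$, then $P_{\rm ba}(b)=q^{1+\gamma+o(1)}$.*

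*(d) If $b\ge(1+\eta)b_*$ and $b\to0$, then $P_{\rm ba}(b)=(1+o(1))F(b)$.*

*Proof.* We use Lemma 1 and $e^{-2J}\sim q$ throughout. The parameter $\delta>0$ is fixed and is sent to zero at the end of each argument.

*Part (a).* Choose $n$ with $\kappa_n>\kappa-\eta/2$ in (6). The upper bound is the unsupervised MAP error.

*Lower bounds in (b) and (d).* Let $q\le b\to0$. In (5) take

$$u=(1-\delta)\ln(1/b),\qquad K=\lfloor(1-2\delta)\ln(1/b)/D\rfloor .$$

Then $K^2e^{u-4J}\to0$ and $K^3e^ub\to0$. By Chebyshev's inequality, $\Pr(\Lambda_L\le u)\to1$ uniformly in $L\le K$. Hence $P_{\rm ad}(b)\ge((1-2\delta)^2-o(1))F(b)$.

*Part (c).* In (7) take $K=\lceil(1+\delta)\gamma\ln(1/q)/D\rceil$ and $u=(1+\delta)KD$. The bracket is $(\delta+o(1))b$, so $P_{\rm ba}(b)\ge q^{1+(1+\delta)^2\gamma+o(1)}$.

Conversely, take $\Delta=2J\gamma'$ with $0<\gamma'<\gamma$. By (8) the budget is at most $(\gamma'+o(1))b_*$, and by (9) the error is at most $q^{1+\gamma'+o(1)}$. Let $\gamma'\to\gamma$.

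*Upper bound in (d).* Use Section 5.1 with

$$u=\min\{(1+\delta)\ln(1/b),\ 2J+\tfrac12\ln J\},\qquad\Delta=4J-u .$$

The first term of (8) is $O(b^{1+\delta}\ln(1/b)+q\sqrt J)=o(b)$. The third is $O(q^2J^2)=o(b)$. The second is at most $(1+o(1))2q\Delta/D$, which is $o(b)$ if $b\ge qJ^2$. If $b<qJ^2$, then $\Delta\le2J$ for small $q$, and this term is at most $(1+o(1))b_*$. The budget is therefore respected.

The first term of (9) is $o(q^2)$. The second is $O(q^3Je^u)$. This is $o(q^2)$ if $u\le J$, and it is $O(q^2J^{3/2})=o(q^2u^2)$ otherwise. The third is at most $((1+\delta)^2+o(1))F(b)$.

*Upper bound in (b).* For $b\ge qJ^2$ apply (d). Otherwise $\ln(1/b)\sim2J$, and we apply Lemma 7. The second term of (10) is at most $((1+\delta)^2+o(1))F(b)$. The other terms are $O(q^2J)=o(F(b))$. ∎

## 6 Other regimes

### 6.1 Fixed ratio $h/J$

The MAP estimate changes its domain structure at the points $h=2J/k$, $k=1,2,\dots$ [1]. We now fix $\alpha=h/J$ away from these points and let $J\to\infty$, so that $\epsilon\sim q^\alpha$.

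**Theorem 2.** *Fix $\alpha>0$ such that $2/\alpha$ is not an integer. Let $b=\beta q$ with fixed $\beta$, and let $q\to0$. Put $M=\max(1,\lfloor1/\alpha\rfloor)$ and*

$$F_\alpha=\begin{cases}q^2M(M+1)/2,&\alpha<1,\\ q^2\epsilon,&\alpha>1.\end{cases}$$

*Then $P_{\rm ad}(b)\sim F_\alpha$ for $\beta>2$, and $P_{\rm ba}(b)\sim F_\alpha$ for $\beta>2M$. For $\beta<2$ we have $P_{\rm ad}(b)=\Omega(q\epsilon)$, and for $\beta<2M$ we have $P_{\rm ba}(b)=\Omega(q\epsilon^M)$. Both of these bounds exceed $F_\alpha$ by a positive power of $1/q$.*

*Proof.* For $\beta<2$, use (6) with $2n/(n+1)>\beta$. For $\beta<2M$, use (7) with $K=M$ and $u=2h(M-1)$, for which all the probabilities equal one. The last assertion is immediate for $\alpha>1$, and follows from $\alpha M<1$ for $\alpha<1$.

*The case $\alpha<1$.* Here $\alpha M<1<\alpha(M+1)$. Taking $K=M$ and $u=2hM$ in (5) gives the lower bound $(1-o(1))F_\alpha$, because $e^ub\to0$.

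All values of $\Lambda$ are multiples of $2h$. Hence the argument of $\psi$ may be rounded up, and those of $W$ and $\sigma$ rounded down, to such multiples. For small $\delta$ and $2J\le u\le2J(1+\delta)$, Lemma 1 then gives

$$\mathbb EW(u)\le M+o(1),\qquad q^2\sigma(u)\le(1+o(1))F_\alpha,\qquad\sigma(8J)=O(1),$$

$$\psi(2J)=o(q),\qquad\mathbb EW(-2J)=o(q),\qquad\mathbb EW(0)=o(1),\qquad\psi(4J)=o(q^2).$$

The last estimate uses that $2/\alpha$ is not an integer. With $\Delta=2J$, (8) and (9) give budget $(2M+o(1))q$ and error at most $(1+o(1))F_\alpha$. Lemmas 3 and 7 give the same error adaptively with budget $(2+o(1))q$.

*The case $\alpha>1$.* Here $\epsilon=o(q)$. The lower bound is (5) with $K=1$ and $u=-2h$. For the upper bound, supervise both sites of every bond with $y_j\ne y_{j+1}$, and output $y_i$ elsewhere. The budget is at most $2(q+2\epsilon)$. An error at $i$ requires $y_{i-1}=y_i=y_{i+1}=-x_i$, which has probability $\epsilon[q(1-\epsilon)+(1-q)\epsilon]^2\sim q^2\epsilon$. ∎

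Thus the floor and the batch threshold are step functions of $h/J$ for $h<J$. They jump at every second transition point of the MAP estimate.

### 6.2 More than two states

Let the hidden chain be stationary on a finite set, with transition matrix $\mathbb 1+qA$. Here $A$ is a fixed irreducible rate matrix with stationary law $\nu$. The emission laws $f_a$ are fixed, distinct and strictly positive on a finite alphabet. Define

$$\Gamma=\frac12\sum_{a\ne c}\frac{\nu_aA_{ac}A_{ca}}{D(f_c\|f_a)^2}.$$

**Theorem 3.** *There is a constant $C$, depending on $A$ and the emission laws, such that for $q\to0$ and $Cq\ln(1/q)\le b\to0$, both $P_{\rm ad}(b)$ and $P_{\rm ba}(b)$ equal $(\Gamma+o(1))\,q^2\ln^2(1/b)$.*

*Proof.* Write $\Lambda^{ca}(I)=\sum_{j\in I}\ln[f_c(y_j)/f_a(y_j)]$. Call $I$ an *$(a,c)$-run* if it is a run of $c$ with both neighbors equal to $a$. On such a run, $\Lambda^{ca}$ is a walk $\Lambda_L^{ca}$ with bounded steps and drift $D(f_c\|f_a)$.

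*Lower bound.* Take $u=(1-\delta)\ln(1/b)$ and $K=\lceil u/\min_{a\ne c}D(f_c\|f_a)\rceil$. An interval of length at most $K$ is an $(a,c)$-run with probability $(1+o(1))q^2\nu_aA_{ac}A_{ca}$.

Let $\mathbf x^I$ be obtained by replacing this run by $a$. Then $p(\mathbf x,\mathbf y)\le C'q^2e^{\Lambda^{ca}(I)}p(\mathbf x^I,\mathbf y)$ for a constant $C'$, and the map is injective for each pair $(a,c)$. The proof of Lemma 4, summed also over these pairs, gives

$$(1+O(K^2q^2e^u))P_{\rm ad}(b)\ge(1-o(1))\,q^2\sum_{a\ne c}\nu_aA_{ac}A_{ca}\sum_{L\le K}L\Pr(\Lambda^{ca}_L\le u)-O(K^3q^2e^ub).$$

The factor on the left tends to one, and the last term is $o(q^2)$. By Chebyshev's inequality, the right side is at least $(\Gamma-o(1))q^2u^2$.

*Upper bound.* Take $u=(1+\delta)\ln(1/b)$. Choose $m=O(\ln(1/q))$ so that maximum likelihood identifies a state from $m+1$ of its emissions with failure probability at most $q^3$. Apply this rule to the four windows $[i+jm,i+(j+1)m]$, $j=-2,-1,0,1$.

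Output $a$ at $i$ if all four windows return $a$, and $\Lambda^{ca}(I)\le u$ for all $c\ne a$ and all $I$ with $i\in I\subseteq[i-m,i+m]$. Otherwise supervise $i$.

The windows contain a transition with probability $O(qm)$. If they do not, and the state is $a$, each $e^{\Lambda^{ca}}$ is a martingale of mean one, so the proof of Lemma 1(i) applies. The budget is therefore $O(qm+(1+u)e^{-u})$, which is at most $b$ for large $C$ and small $q$.

Discard the events that the windows contain three or more transitions, or that a constant window is misidentified. They have probability $O(q^3m^3)=o(q^2)$. If the output $a$ is wrong at $i$, both inner windows contain a transition. Each then contains exactly one, and the outer windows are constant and equal to $a$. So $i$ lies in an $(a,c)$-run with $\Lambda^{ca}\le u$. As in Lemma 1(iii), this has probability at most $(\Gamma+o(1))q^2u^2$. Let $\delta\to0$ in both bounds. ∎

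## 7 Conclusion

### 7.1 Discussion of the results

For fixed noise and rare transitions, the error has two sources. Misplaced transitions contribute order $q$. They can be removed with $\kappa$ adaptive labels per transition, or with $2\ln(1/q)/D$ batch labels. Runs shorter than $\ln(1/b)/D$ contribute the floor (1), because the budget does not cover the noise fluctuations that imitate them.

Beyond the threshold, further labels buy little. Raising the budget from $(\kappa+1)q$ to $\sqrt q$ reduces the least error only by a factor tending to four. For budgets near either threshold, the floor is half the square of the filtering error of [5].

### 7.2 The unicity and uncertainty heuristics

Both heuristics discussed in [1] can now be compared with the optimum. The unicity heuristic spends its labels on frustrated spins. The following bound applies to it at every budget.

**Proposition 4.** *For all $0<q,\epsilon<1/2$, a scheme that supervises only spins that are frustrated in the unsupervised problem, and then outputs a supervised MAP sequence, has error at least $q(1-q)\epsilon$.*

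*Proof.* Since $J>0$, the energy is submodular:

$$H(\mathbf v\vee\mathbf w)+H(\mathbf v\wedge\mathbf w)\le H(\mathbf v)+H(\mathbf w).$$

Hence the coordinatewise maximum $\mathbf x^+$ and minimum $\mathbf x^-$ of all MAP sequences are themselves MAP sequences. They differ exactly at the frustrated spins.

Let $\tilde{\mathbf x}$ be the output. The sequence $\tilde{\mathbf x}\wedge\mathbf x^+$ agrees with the labels, so its energy is at least $H(\tilde{\mathbf x})$. By submodularity, $\tilde{\mathbf x}\vee\mathbf x^+$ is a MAP sequence, and therefore $\tilde{\mathbf x}\le\mathbf x^+$. Likewise $\tilde{\mathbf x}\ge\mathbf x^-$. The output is thus wrong wherever $g_i<0$.

We have $g_i=2hx_iy_i+x_i\varphi_i$, where $\varphi_i$ depends only on the observations other than $y_i$. The event $x_{i-1}\ne x_{i+1}$ has probability $2q(1-q)$. Condition on it and on all spins and observations away from $i$. Then $x_i$ is uniform, so $x_i\varphi_i\le0$ with probability at least $1/2$. Independently, $x_iy_i=-1$ with probability $\epsilon$. Together these imply $g_i<0$. ∎

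This covers the recommendation of [1] up to the stage at which leftover labels are spent inside the walls. It is consistent with the local gains computed there, since most of what separates those schemes from the floor is error on which all MAP sequences agree.

The uncertainty heuristic does better. In every batch scheme constructed above, the output at an unsupervised site depends on $\mathbf y$ alone. Such an output is wrong with conditional probability at least $1-\max_ap(x_i=a|\mathbf y)$. The best scheme of this kind therefore supervises the sites where this quantity exceeds a threshold, randomizes ties, and outputs the most probable state elsewhere. Hence plain batch uncertainty sampling attains every batch upper bound in Theorems 1–3, without any re-estimation.

### 7.3 Open problems

Lemma 3 determines $\kappa$ only within an additive constant, and we do not describe the error inside the critical window around $b=\kappa q$. For general HMMs we have found the floor but not the thresholds. When no transition can be directly reversed, the constant $\Gamma$ vanishes, and the true order of the error remains to be found. Finally, our schemes use the true parameters. It would be useful to know whether the same constants can be attained when these are estimated from the data.
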